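# The Number of Parallel Proximity Steps Needed for Multi-Block Monotone Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods for a monotone generalized variational inequality evaluate the operator and the proximity operator about equally often. We determine how many parallel proximity steps are necessary when the convex term is a sum over many blocks of dimension at most $d\ge 2$. For condition number $\kappa$, the answer is $\kappa^{1-2/d}$ up to logarithmic factors. A deterministic Predictor-Corrector algorithm attains this number while keeping the number of operator evaluations nearly linear in $\kappa$. The matching lower bound holds for randomized algorithms that know the whole operator. Without strong monotonicity, the answer for relative residual $\varepsilon$ is $\varepsilon^{-(1-2/d)}$, again up to logarithms. Thus polylogarithmically many steps suffice for blocks of dimension one or two, however they are coupled, and this fails in dimension three.

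## 1 Introduction

Given a closed proper convex function $\theta$ on $\mathbb R^n$ and a monotone map $F:\mathbb R^n\to\mathbb R^n$, the problem $\mathrm{MGVI}(\theta,F)$ asks for $x^*\in\operatorname{dom}\theta$ with
$$\theta(x)-\theta(x^*)+\langle F(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in\mathbb R^n .$$
Until Section 5 we work under the following assumption.

**Assumption 1.**

- (a) $F$ is $L$-Lipschitz and $\mu$-strongly monotone, with $L$ and $\mu$ known. We put $\kappa=L/\mu$.
- (b) $\theta(x)=\sum_{i=1}^m\theta_i(x_i)$, and each block $x_i$ has dimension at most $d$, where $d\ge2$.

A *round* is one evaluation of $p=\mathrm{Prox}_{\beta\theta}(z)$, for any $z$ and $\beta>0$, together with the values $\theta_i(p_i)$. In a round, every block solves one proximal subproblem in parallel with the others. An algorithm has no other access to $\theta$.

You [20] carried the extragradient method [14] and the projection and contraction methods of He [10] over to $\mathrm{MGVI}(\theta,F)$. That paper stresses two features. The blocks can be treated in parallel, and the contraction methods need one round per iteration instead of two. This suggests asking how many rounds are needed at all.

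The standard bound is $O(\kappa\log(1/\varepsilon))$ rounds and as many evaluations of $F$; see Lemma 2.1. Order $\kappa$ evaluations are necessary for deterministic methods even when $\theta=0$ [21], but this says nothing about rounds. Oracle counts have been separated under further assumptions, such as a smooth convex term [15] or a cocoercive operator [9]. The lower bounds for proximal oracles in [19] hide a high-dimensional rotation, so they do not apply to small blocks.

For minimization problems, small blocks have been exploited in several ways. Proximity scaling [11] and iterative refinement [1] treat scalar blocks, and [2] treats submodular functions with small supports. Dong, Jiang, Lee, Padmanabhan and Ye [6] minimize a general decomposable convex function with a number of sequential block queries that is nearly linear in the total dimension. As a bound on rounds, this is still polynomial in $m$. To our knowledge, no previous bound under Assumption 1 improves the exponent of $\kappa$ without a polynomial dependence on $m$.

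We prove that the optimal number of rounds is
$$\kappa^{1-2/d},$$
up to factors polynomial in $\log(m\kappa/\varepsilon)$. The upper bound is Theorem 3.6 and the lower bound is Theorem 4.4.

The algorithm first builds a coarse model of each block. Because a point and a slope can be rescaled separately, the model needs a fine net in only $d-2$ directions. The blocks then refine their models in parallel. Each block is wrong in only polylogarithmically many rounds, and the coarse model limits the damage of those rounds. The lower bound stores tables of bits in convex cones and chains the tables together through $F$.

Several ingredients are borrowed. The quadratic accuracy of a net is the mechanism of Dudley's polytope approximation [7]. We use accuracy certificates [17], the entropic barrier [4] and the be-the-leader argument [12]. Cutting an exponentially weighted outer approximation at its centroid is also the basic step of [6]. The lower bound uses the coset coding of Ozarow and Wyner [8].

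Section 2 collects preliminaries. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 treats merely monotone operators and linearly constrained multi-block programs.

## 2 Notations and preliminaries

Norms are Euclidean, $\mathrm P_C$ is the projection onto $C$, and $\delta_C$ is its indicator function. Standard facts on proximity operators and Moreau envelopes can be found in [3]. Constants in $O(\cdot)$ are absolute, and
$$\Lambda=\log(2md\kappa).$$
We count rounds and evaluations of $F$. Computations with explicitly known functions are not counted.

**Lemma 2.1** (Tseng's step [18]). *Let $G$ be monotone and $1$-Lipschitz, and let $\Psi$ be closed proper convex. Suppose $G+\partial\Psi$ is $\gamma$-strongly monotone with zero $x^\sharp$. Put*
$$\tilde x=\mathrm{Prox}_{\Psi/2}\big(x-\tfrac12G(x)\big),\qquad x^+=\tilde x+\tfrac12\big(G(x)-G(\tilde x)\big).$$
*Then $\|x^+-x^\sharp\|^2\le(1-\frac12\min\{\frac34,\gamma\})\|x-x^\sharp\|^2$.*

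*Proof.* We have $2(x-x^+)\in(G+\partial\Psi)(\tilde x)$. Hence
$$\begin{aligned}\|x^+-x^\sharp\|^2-\|x-x^\sharp\|^2&=\|x^+-\tilde x\|^2-\|x-\tilde x\|^2-2\langle x-x^+,\tilde x-x^\sharp\rangle\\&\le-\tfrac34\|x-\tilde x\|^2-\gamma\|\tilde x-x^\sharp\|^2 .\end{aligned}$$
The claim follows from $\|x-x^\sharp\|^2\le2\|x-\tilde x\|^2+2\|\tilde x-x^\sharp\|^2$. ∎

Fix a convex body $K_0$. For a convex body $K\subseteq K_0$, define its entropic barrier by
$$E_K(w)=\sup_\xi\Big\{\langle\xi,w\rangle-\log\frac{\int_Ke^{\langle\xi,w'\rangle}dw'}{\operatorname{vol}K_0}\Big\}.$$
This is a nonnegative closed convex function with domain $\operatorname{int}K$.

**Lemma 2.2.**

1. *If $S\subseteq K$ has positive volume and centroid $w$, then $E_K(w)\le\log(\operatorname{vol}K_0/\operatorname{vol}S)$.*
2. *Let $\xi\in\partial E_K(w)$. Let the convex body $K'$ be the intersection of $K$ with a closed half-space not containing $w$. Then, for all $w'$,*
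$$E_{K'}(w')\ge E_K(w)+\langle\xi,w'-w\rangle+\tfrac25 .$$

*Proof.* Part 1 is Jensen's inequality on $S$. In part 2, $\xi$ attains the supremum defining $E_K(w)$. So $w$ is the mean of the density proportional to $e^{\langle\xi,\cdot\rangle}$ on $K$. A log-concave probability density gives mass at least $1/e$ to every half-space containing its mean [16, Lemma 5.12]. Thus $K'$ has mass at most $1-1/e<e^{-2/5}$. Now use this $\xi$ in the definition of $E_{K'}(w')$. ∎

**Lemma 2.3** (Kirszbraun [13]). *A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Lipschitz constant.*

## 3 A Predictor-Corrector Algorithm with Few Rounds for $\mathrm{MGVI}(\theta,F)$

We divide $F$ and $\theta$ by $L$, so that $L=1$ and $\mu=1/\kappa$. We also give every block dimension exactly $d$ by adding dummy coordinates. These start at zero, $\theta$ does not depend on them, and $F$ acts on them as the identity. It is enough to show how to halve the distance from a given point $x^0$ to $x^*$.

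### 3.1 Reduction to a smooth problem

Moving the constant $F(x^0)$ into $\theta$ as a linear term, we may assume $F(x^0)=0$. Put
$$\phi_i(x)=\min_{x'}\Big\{\theta_i(x')+\frac2\mu\|x-x'\|^2\Big\}+\frac\mu2\|x\|^2,\qquad \phi(x)=\sum_i\phi_i(x_i),\qquad G=F-\mu I .$$
Then $G$ is monotone and $1$-Lipschitz. Each $\phi_i$ is $\mu$-strongly convex with a $5\kappa$-Lipschitz gradient.

By the usual formulas for Moreau envelopes, one round gives the values and gradients of all the $\phi_i$ at given points. Alternatively, one round gives a proximal point of $\phi$, or the minimizer of $\phi$ plus a linear function.

Let $u$ be the zero of $G+\nabla\phi$. A *certificate* is a finitely supported probability measure $\nu$ on points at which $G$ has been evaluated. With $X\sim\nu$, define
$$\Delta_\nu(v)=\mathbb E\langle G(X),X-v\rangle+\phi(\mathbb EX)-\phi(v),\qquad \operatorname{gap}(\nu)=\sup_v\Delta_\nu(v).$$

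**Proposition 3.1.** *We have $\|u-x^*\|\le\frac14\|x^0-x^*\|$ and $\frac\mu2\|\mathbb EX-u\|^2\le\Delta_\nu(u)$.*

*Proof.* Let $p=-F(u)$ and $p^*=-F(x^*)$. Then $p\in\partial\theta(u-\frac\mu4p)$, $p^*\in\partial\theta(x^*)$ and $\|p^*\|\le\|x^0-x^*\|$. Strong monotonicity of $F$ and monotonicity of $\partial\theta$ give
$$\mu\|u-x^*\|^2\le-\langle p-p^*,u-x^*\rangle\le-\tfrac\mu4\langle p-p^*,p\rangle\le\tfrac\mu{16}\|p^*\|^2 .$$
For the second claim, use $\langle G(X),X-u\rangle\ge-\langle\nabla\phi(u),X-u\rangle$ and the strong convexity of $\phi$. ∎

The point mass at $x^0$ has gap at most the computable number
$$\tfrac\kappa2\|G(x^0)+\nabla\phi(x^0)\|^2\le18\kappa^3\|x^0-u\|^2 .$$
A *phase* will turn a certificate with gap at most $\Gamma$ into one with gap at most $\frac34\Gamma$. After $O(\Lambda)$ phases, Proposition 3.1 gives $\|\mathbb EX-u\|\le\frac15\|x^0-u\|$, and hence
$$\|\mathbb EX-x^*\|\le\tfrac12\|x^0-x^*\|.\tag{1}$$

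We normalize at the start of each phase. Translate so that $\mathbb EX=0$, and move the constant $\mathbb EG(X)$ into $\phi$, so that $\mathbb EG(X)=0$. Compute the minimizers $z_i$ of the $\phi_i$ and subtract constants so that $\phi_i(z_i)=0$. These changes preserve gaps. Finally, divide $x$ and $G$ by $\sqrt\Gamma$ and $\phi$ by $\Gamma$, which preserves all Lipschitz and convexity constants. Then
$$\operatorname{gap}(\nu)=\mathbb E\langle G(X),X\rangle+\phi(0)\le1.\tag{2}$$
For an independent copy $X'$, the first term equals $\frac12\mathbb E\langle G(X)-G(X'),X-X'\rangle\ge0$. So $\phi(0)\le1$, and
$$\|u\|,\|z\|\le\sqrt{2\kappa},\qquad \phi_i(x)\le90\kappa^2\quad\text{for }\|x\|\le4\sqrt\kappa .\tag{3}$$

### 3.2 A coarse model of each block

Put
$$\zeta=\frac1{30m},\qquad\tau=6\kappa^{-1/d},\qquad A=16(1+8\tau^2\kappa)=O(\kappa^{1-2/d}).$$
The ball of radius $2$ in $\mathbb R^{d-2}$ has a $\tau$-net with at most $\kappa^{1-2/d}$ points. Let $\mathcal N\subset\mathbb R^d$ consist of the vectors that have some two coordinates in $\frac1{10d}\mathbb Z\cap[-2,2]$ and whose remaining coordinates form a point of this net. Then $|\mathcal N|=O(d^4\kappa^{1-2/d})$.

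Let $D=30\kappa^{3/2}$. For all $a'\in\mathcal N$ and all powers of two $r,r'\in[\zeta/D,2D]$, compute the tangent plane of $\phi_i$ at
$$\mathrm{Prox}_{(r/r')\phi_i}(ra').$$
This takes $O(d^4\kappa^{1-2/d}\Lambda^2)$ rounds for all blocks together. Let $\hat\phi_i$ be the maximum of these planes and of $\frac\mu2\|\cdot-z_i\|^2$. It is convex, and $0\le\hat\phi_i\le\phi_i$.

**Proposition 3.2.** *If $\|x\|\le4\sqrt\kappa$, then $\phi_i(x/A)\le\max\{\hat\phi_i(x),\,2\phi_i(0),\,\zeta\}$.*

*Proof.* Drop the index $i$. Suppose that $h=\phi(x/A)$ exceeds the maximum, and put $p=\nabla\phi(x/A)$. By convexity,
$$\langle p,x\rangle\ge A(h-\phi(0))>Ah/2>\zeta.\tag{4}$$
Smoothness gives $\|p\|^2\le10\kappa h$. Moreover $\|x\|\le\|x-z\|+\|z\|\le(\sqrt2+1)\sqrt{\kappa h}$. Thus
$$\|x\|\|p\|\le8\kappa h.\tag{5}$$
By (3) and (4), both norms lie in $[\zeta/D,D]$. Choose powers of two with $r/2<\|x\|\le r$ and $r'/2<\|p\|\le r'$.

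Let $\alpha,\beta\in[\frac12,1]$ and $a=\alpha x/r+\beta p/r'$, so that $\|a\|\le2$. For $a'\in\mathcal N$, let $y=\mathrm{Prox}_{(r/r')\phi}(ra')$ and $q=\nabla\phi(y)$. Then $y/r+q/r'=a'$. With $e=(\alpha x-y)/r$, this gives
$$\langle q-\beta p,\alpha x-y\rangle=rr'\langle e+a'-a,e\rangle\ge-\tfrac{rr'}4\|a-a'\|^2\ge-\|x\|\|p\|\,\|a-a'\|^2 .$$
The tangent plane at $y$ and the Fenchel–Young inequality therefore yield
$$\hat\phi(\alpha x)\ge\phi(y)+\langle q,\alpha x-y\rangle\ge\alpha\beta\langle p,x\rangle-\phi^*(\beta p)-\|x\|\|p\|\,\|a-a'\|^2 .$$
By convexity, $\hat\phi(\alpha x)\le h$. Since $\phi^*(0)=0$, we also have $\phi^*(\beta p)\le\beta\phi^*(p)\le\langle p,x\rangle/A$. Hence
$$(\alpha\beta-1/A)\langle p,x\rangle\le h+\|x\|\|p\|\,\|a-a'\|^2.\tag{6}$$
We now choose $\alpha$, $\beta$ and $a'$.

*Case 1: $\langle p,x\rangle\le\frac12\|x\|\|p\|$.* The points $a$ fill a parallelogram with sides at least $\frac14$ and an angle in $[\frac\pi3,\frac\pi2]$. It contains a disc of radius $\frac1{10}$. By the Cauchy–Binet formula, the projection of its plane onto some two coordinates has determinant at least $1/d$ in absolute value. Both singular values are at most $1$, so both are at least $1/d$. The image of the disc therefore contains a point of $\frac1{10d}\mathbb Z^2$. For the corresponding $\alpha,\beta$, some $a'\in\mathcal N$ has $\|a-a'\|\le\tau$.

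*Case 2: $\langle p,x\rangle>\frac12\|x\|\|p\|$.* Take $\alpha=\beta=1$. Some $a'\in\mathcal N$ has $\|a-a'\|^2\le\tau^2+\frac1{800}$. The extra $\frac1{800}$ contributes at most $\langle p,x\rangle/400$ to the right side of (6).

In both cases, (5) and (6) give $\frac18\langle p,x\rangle\le(1+8\tau^2\kappa)h=Ah/16$. This contradicts (4). ∎

### 3.3 One phase of the algorithm

Each block works with points $w=(x,y)\in\mathbb R^d\times\mathbb R$, where $y$ estimates $\phi_i(x)$. Put
$$Y=100\kappa^2,\qquad K_0=\{\|x\|\le4\sqrt\kappa,\ 0\le y\le Y\},\qquad\rho=\sqrt{\zeta/(5\kappa)},$$
$$H=\log\Big[\Big(\frac{4\sqrt\kappa}\rho\Big)^d\frac{2Y}\zeta\Big]=O(d\Lambda),\qquad T=\lceil CAd\Lambda^2\rceil,\qquad\eta=e^{-C\Lambda},$$
where $C$ is a sufficiently large absolute constant. Define the nonnegative, strictly convex function
$$\psi_i(x,y)=\frac{\mu T}8\|x-z_i\|^2+2A\Big(y\log\frac y\zeta-y+\zeta\Big).$$
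Block $i$ keeps a vector $g_i$, a weight $\lambda_i$ and a convex body $K_i\supseteq K_0\cap\operatorname{epi}\phi_i$. They define the function
$$V_i(w)=\langle g_i,w\rangle+\psi_i(w)+\lambda_iE_{K_i}(w),$$
which has a unique minimizer, lying in $\operatorname{int}K_i$.

> **Algorithm 1** (one phase)
>
> **Input:** a certificate $\nu$, normalized as in (2).
>
> Build the models $\hat\phi_i$. Set $g_i=0$, $\lambda_i=\zeta/H$ and $K_i=K_0\cap\operatorname{epi}\hat\phi_i$.
>
> **For** $t=1,\dots,T$:
>
> - **Predictor.** Find $\tilde x^t$, set $f^t=G(\tilde x^t)$, and add $(f_i^t,1)$ to each $g_i$. The point $\tilde x^t$ is chosen so that the minimizers $(x_i^t,y_i^t)$ of the updated $V_i$ satisfy $\|x^t-\tilde x^t\|\le\eta$.
> - **Corrector.** In one round, compute all $\phi_i(x_i^t)$ and $\nabla\phi_i(x_i^t)$. Block $i$ has a *miss* if $y_i^t<\phi_i(x_i^t)$. In that case, intersect $K_i$ with the epigraph of the tangent plane at $x_i^t$, add $(0,2A)$ to $g_i$, and multiply $\lambda_i$ by $1+\frac1{5H}$.
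>
> **Output:** the certificate $\nu^+$ that gives weight $\frac12$ to $\nu$ and weight $\frac1{2T}$ to each $\tilde x^t$.

**Proposition 3.3.** *The $T$ predictors can be computed with no rounds and $O((T+\kappa)\Lambda)$ evaluations of $F$.*

*Proof.* Take the $V_i$ before the update and put $\Psi(x)=\sum_i\min_y\{V_i(x_i,y)+y\}$. This known function is closed, proper and $\gamma$-strongly convex, with $\gamma=\mu T/4$. Its domain lies in the ball of radius $4\sqrt{m\kappa}$.

Let $x^\sharp$ solve $\mathrm{MGVI}(\Psi,G)$. Then $x^t=\nabla\Psi^*(-G(\tilde x^t))$ and $x^\sharp=\nabla\Psi^*(-G(x^\sharp))$, so
$$\|x^t-\tilde x^t\|\le(1+1/\gamma)\|\tilde x^t-x^\sharp\| .$$
By Lemma 2.1, $O((1+1/\gamma)\Lambda)$ evaluations suffice for each predictor. ∎

The next proposition is the key estimate. It concerns a single block, and uses the vectors $f_i^t$ only through a polynomial bound on their size.

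**Proposition 3.4.** *Let $\mathcal M_i$ be the set of times at which block $i$ has a miss. Then $A|\mathcal M_i|\le T/8$. Moreover, for $\|v\|\le3\sqrt\kappa$,*
$$\sum_{t=1}^T\big(\langle f_i^t,x_i^t-v\rangle+y_i^t\big)+A\sum_{t\in\mathcal M_i}y_i^t\le2T\big(\phi_i(v)+\zeta\big).\tag{7}$$

*Proof.* Drop the index $i$ and let $b=|\mathcal M|$. We follow $\min V$, which is initially nonnegative. The predictor at time $t$ raises it by at least $\langle f^t,x^t\rangle+y^t$, as one sees by evaluating the old $V$ at the new minimizer.

Consider a miss at $w=(x,y)$, and let $V'$ be the corrected function. Optimality gives $-(g+\nabla\psi(w))/\lambda\in\partial E_K(w)$. Increasing $\lambda$ can only increase $V$. So Lemma 2.2(2) gives, for every $w'=(x',y')$,
$$V'(w')\ge V(w)+\tfrac25\lambda+2Ay'+2A\Big(y'\log\frac{y'}y-y'+y\Big).$$
The sum of the last two terms is smallest at $y'=y/e$, where it equals $2A(1-1/e)y\ge Ay$. Thus a miss raises $\min V$ by at least $\frac25\lambda+Ay$. By the update rule, the terms $\frac25\lambda$ add up to $2H\lambda_{\rm end}-2\zeta$, where $\lambda_{\rm end}$ is the final weight.

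Next consider the set
$$S=\{(x,y):\|x-v\|\le\rho,\ \phi(x)\le y\le\phi(x)+\zeta/2\}.$$
It lies in $K_0\cap\operatorname{epi}\phi$ by (3). Its centroid is $(v,y_v)$, and $y_v\le\phi(v)+\zeta$ by smoothness. Lemma 2.2(1) gives $E_K(v,y_v)\le H$. Evaluating the final $V$ at this point, we obtain
$$\sum_t\big(\langle f^t,x^t-v\rangle+y^t\big)+A\sum_{t\in\mathcal M}y^t+H\lambda_{\rm end}\le(T+2Ab)y_v+\psi(v,y_v)+2\zeta.\tag{8}$$

By (3) and $G(u)=-\nabla\phi(u)$, all the $f^t$ and $x^t$ have norm at most $e^{O(\Lambda)}$. Taking $v=z$ in (8) and using $b\le T$, we get
$$\Big(1+\frac1{5H}\Big)^b=\frac{H\lambda_{\rm end}}\zeta\le Te^{O(\Lambda)} .$$
Hence $b=O(d\Lambda(\Lambda+\log C))$, and $Ab\le T/8$ when $C$ is large.

For large $C$ we also have $2A\log(Y/\zeta)\le T/4$ and $2A+2\le T/4$. Finally,
$$\psi(v,y_v)\le\tfrac T4\phi(v)+2A\log(Y/\zeta)\,y_v+2A\zeta .$$
So the right side of (8) is at most $2T(\phi(v)+\zeta)$. ∎

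**Proposition 3.5.** *We have $\operatorname{gap}(\nu^+)\le\frac34$.*

*Proof.* Let $\bar x=\frac1T\sum_tx^t$. In block $i$, write
$$\frac{\bar x_i}2=\sum_{t\notin\mathcal M_i}\frac1{2T}\,x_i^t+\sum_{t\in\mathcal M_i}\frac A{2T}\,\frac{x_i^t}A .$$
The weights sum to a number in $[\frac12,1]$, and we place the remaining weight on $0$. For $t\notin\mathcal M_i$ we have $\phi_i(x_i^t)\le y_i^t$. For $t\in\mathcal M_i$, Proposition 3.2 and $y_i^t\ge\hat\phi_i(x_i^t)$ give $\phi_i(x_i^t/A)\le y_i^t+2\phi_i(0)+\zeta$. By convexity,
$$2\phi_i(\bar x_i/2)\le\frac1T\sum_ty_i^t+\frac AT\sum_{t\in\mathcal M_i}y_i^t+\frac54\phi_i(0)+\zeta.\tag{9}$$

Let $\mathcal B$ be the product of the $m$ balls of radius $3\sqrt\kappa$, and let $v\in\mathcal B$. For large $C$, replacing $\tilde x^t$ by $x^t$ while keeping $f^t$ changes $2\Delta_{\nu^+}(v)$ by at most $\frac1{10}$. So (7), (9) and (2) give
$$\begin{aligned}2\Delta_{\nu^+}(v)&\le\mathbb E_\nu\langle G(X),X\rangle+\frac1T\sum_t\langle f^t,x^t-v\rangle+2\phi(\bar x/2)-2\phi(v)+\tfrac1{10}\\&\le\mathbb E_\nu\langle G(X),X\rangle+\tfrac54\phi(0)+3m\zeta+\tfrac1{10}\le\tfrac32 .\end{aligned}$$

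It remains to remove the restriction to $\mathcal B$. The function $\Delta_{\nu^+}$ is $\mu$-strongly concave, and it is nonnegative at $u\in\mathcal B$. Its maximizer $\hat v$ over $\mathcal B$ therefore satisfies $\frac\mu2\|\hat v-u\|^2\le\frac34$. Hence $\|\hat v\|\le2\sqrt{2\kappa}<3\sqrt\kappa$. So $\hat v$ is interior to $\mathcal B$, and it is a global maximizer. ∎

**Theorem 3.6** (Upper bound). *Under Assumption 1, for every $x^0$ and $\varepsilon\in(0,\frac12]$, a deterministic algorithm finds $x$ with $\|x-x^*\|\le\varepsilon\|x^0-x^*\|$ using*
$$O\big(d^4\,\kappa^{1-2/d}\,\Lambda^3\log(1/\varepsilon)\big)\ \text{rounds}\qquad\text{and}\qquad O\big(d\,\kappa\,\Lambda^4\log(1/\varepsilon)\big)\ \text{evaluations of }F .$$

*Proof.* A phase takes $O(d^4\kappa^{1-2/d}\Lambda^2)$ rounds for the models and $T=O(d\kappa^{1-2/d}\Lambda^2)$ rounds for the correctors. By Proposition 3.3, it takes $O(d\kappa\Lambda^3)$ evaluations. By Proposition 3.5, $O(\Lambda)$ phases give (1). Repeat $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

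**Remark 3.7.** If $d\ge\log\kappa$, then $\kappa\le e^2\kappa^{1-2/d}$, and Lemma 2.1 alone needs only $O(\kappa^{1-2/d}\log(1/\varepsilon))$ rounds. So the powers of $d$ in Theorem 3.6 can always be replaced by powers of $\log(2\kappa)$.

## 4 A Matching Lower Bound for $\mathrm{MGVI}(\theta,F)$

Let $d\ge3$ and $\kappa\ge3$. Let $R$ be an integer with
$$1\le R\le c\,(\kappa/\log\kappa)^{1-2/d},\tag{10}$$
where $c>0$ is a sufficiently small absolute constant. In particular, $\kappa$ is large. Put
$$N=40R,\qquad\tau=\tfrac13N^{-1/(d-2)},\qquad\omega=\frac{\tau^2}{320},\qquad P=2\lceil5\kappa\rceil,$$
$$W=\lceil\omega^{-1}\log P\rceil,\qquad J=(2R+2)W,\qquad s=\sqrt{1-20/\kappa},$$
and fix a prime $Q\in(2P,4P]$. Since $J=O(R^{d/(d-2)}\log\kappa)$, condition (10) ensures $J\le\kappa/20$.

The solution of our instance will encode a sequence of random keys. Each key tells where to read the bits that determine the next key.

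### 4.1 Cones and codes

**Proposition 4.1.** *There are closed convex cones $C_\sigma\subset\mathbb R^d$ for $\sigma\in\{0,1\}^N$, and unit vectors $a_k,b_k^0,b_k^1$ for $k\in\mathbb Z/N\mathbb Z$, with the following properties.*

1. *For every $z$ there is an index $k(z)$ such that $\mathrm P_{C_\sigma}(z)$ depends on $\sigma$ only through $\sigma_{k(z)}$.*
2. *We have $(2\mathrm P_{C_\sigma}-I)a_k=b_k^{\sigma_k}$ and $\|b_k^0-b_k^1\|\ge\tau/4$.*

*Proof.* The unit ball of $\mathbb R^{d-2}$ contains $N$ points at mutual distance at least $3\tau$. Lifting them to a hemisphere gives unit vectors $v_k\in\mathbb R^{d-1}$ at mutual angles at least $3\tau$. Put
$$\mathcal L=\{(x,t):\|x\|\le t\},\qquad\mathcal H_k=\{(x,t):\langle v_k,x\rangle\le t\cos\tau\},\qquad C_\sigma=\mathcal L\cap\bigcap_{\sigma_k=1}\mathcal H_k .$$
At a nonzero point of the closed cap $\mathcal L\setminus\operatorname{int}\mathcal H_k$, the vector $x$ is within angle $\tau$ of $v_k$. So distinct caps meet only at $0$.

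If $\mathrm P_{\mathcal L}(z)$ lies in every $\mathcal H_k$, it equals $\mathrm P_{C_\sigma}(z)$. Otherwise it lies outside exactly one $\mathcal H_k$. If $\sigma_k=0$, it again equals $\mathrm P_{C_\sigma}(z)$. If $\sigma_k=1$, the point $\mathrm P_{\mathcal L\cap\mathcal H_k}(z)$ lies on $\partial\mathcal H_k$, hence in cap $k$, hence in all the other half-spaces. It therefore equals $\mathrm P_{C_\sigma}(z)$. This proves part 1.

For part 2, choose a unit vector $e\perp v_k$ and put
$$y=(v_k\cos\tau+e\sin\tau,\,1),\qquad p=(v_k,\,-\cos\tau),\qquad a=y+p=(a_x,a_t).$$
If $\sigma_k=1$, then $y\in C_\sigma$ and $p$ is an outer normal at $y$. The reflection $(2\mathrm P_{C_\sigma}-I)a$ is then $y-p$, whose $x$-part has norm $2\sin(\tau/2)$.

If $\sigma_k=0$, then $\mathrm P_{C_\sigma}(a)=\mathrm P_{\mathcal L}(a)$, because $a_x$ makes angle $\tau/2$ with $v_k$. The reflection is then $(a_ta_x/\|a_x\|,\|a_x\|)$, whose $x$-part has norm $1-\cos\tau$.

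Since $\tau\le\frac13$, the two reflections are at least $\tau/2$ apart. Reflection in a closed convex cone is positively homogeneous and preserves norms. Dividing by $\|a\|\le2$ finishes the proof. ∎

A *key* is a polynomial $w$ of degree at most $3$ over $\mathbb F_Q$. For $l=1,\dots,P$, put
$$r_l(w)=w(2l-1),\qquad k_l(w)=w(2l)\bmod N,$$
with values of $w$ represented in $\{0,\dots,Q-1\}$. Two distinct keys have the same $r_l$ for at most three positions $l$. For a uniformly random key, the pairs $(w(2l-1),w(2l))$ are uniform and pairwise independent.

**Proposition 4.2.** *There are sets $\mathcal C_w\subset\{0,1\}^P$, one for each key, with two properties. Words from different sets differ in more than $P/10$ positions. The bits of a uniform word of $\mathcal C_w$ in any $P/10$ or fewer positions are independent and fair.*

*Proof.* Let $\mathcal C$ be the row space of a uniformly random binary $\frac P2\times P$ matrix. Let the $\mathcal C_w$ be independent uniform translates of $\mathcal C$. At most $2^{0.47P}$ words have weight at most $P/10$.

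The second property fails only if a nonzero such word is orthogonal to $\mathcal C$. This has probability at most $2^{-0.03P}$. The first property fails for a given pair of keys with probability at most $2^{-0.03P}$. For large $P$ we have $(1+Q^8)2^{-0.03P}<1$. ∎

### 4.2 The instance

We use $2R+2$ *links*, each made of $W$ *layers*. Layer $i=(\ell-1)W+j$ is stage $j\in\{0,\dots,W-1\}$ of link $\ell\ge1$. Each layer has $PQ$ blocks of dimension $d$ and $PQ$ scalar coordinates. Both families are indexed by $(l,r)\in\{1,\dots,P\}\times\mathbb F_Q$.

Each $d$-dimensional block carries a table of $N$ bits. Let $\theta_0$ be the sum of the indicator functions of the corresponding cones $C_\sigma$. It does not depend on the scalar coordinates. Put $h=2\,\mathrm{Prox}_{\theta_0}-I$.

The tables are random. Fix a key $w_1$, and draw $w_2,\dots,w_{2R+3}$ independently and uniformly. In each layer of link $\ell$, *mark* entry $k_l(w_\ell)$ of block $(l,r_l(w_\ell))$, for $l=1,\dots,P$. Fill the marked entries with a uniform word of $\mathcal C_{w_{\ell+1}}$, and fill all other entries with fair bits. Given the keys, all these choices are independent.

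With $e_{l,r}$ the standard basis of $\mathbb R^{PQ}$, define the unit vectors
$$U(w)=\frac1{\sqrt P}\sum_le_{l,r_l(w)},\qquad\alpha(w)=\frac1{\sqrt P}\sum_le_{l,r_l(w)}\otimes a_{k_l(w)},$$
$$\beta(w,\sigma)=\frac1{\sqrt P}\sum_le_{l,r_l(w)}\otimes b_{k_l(w)}^{\sigma_l}\qquad(\sigma\in\{0,1\}^P).$$
Let $\rho_j=(1-\omega)^j$. For $0\le j<W$ and $\sigma\in\mathcal C_{w'}$, put
$$A_j(w,w')=\big(\sqrt{\rho_j}\,\alpha(w),\sqrt{1-\rho_j}\,U(w')\big),\qquad B_j(w,w',\sigma)=\big(\sqrt{\rho_j}\,\beta(w,\sigma),\sqrt{1-\rho_j}\,U(w')\big).$$
Also put $A_W(w,w')=(\alpha(w'),0)$, which is the stage $0$ vector of the next link.

Let $a^*$ have component $s^{4i}A_j(w_\ell,w_{\ell+1})$ in layer $i$. By Proposition 4.1, the component of $h(a^*)$ in that layer is $s^{4i}B_j(w_\ell,w_{\ell+1},\sigma)$, where $\sigma$ is the marked word of the layer.

**Proposition 4.3.** *There is an $s^2$-Lipschitz map $M$, not depending on the random choices, such that $a^*=M(h(a^*))$ for every outcome.*

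*Proof.* Let $f=3/P$. Two vectors of the same type $U$, $\alpha$ or $\beta$ with distinct keys have squared distance in $[2(1-f),2(1+f)]$. If $\sigma$ and $\tilde\sigma$ lie in different code sets, then
$$\|\beta(w,\sigma)-\beta(w,\tilde\sigma)\|^2\ge\tfrac1{10}(\tau/4)^2=2\omega .$$
Consider the assignment $B_j(w,w',\sigma)\mapsto A_{j+1}(w,w')$. For $j<W-1$, the squared distances between two arguments and between their images satisfy these bounds.

| Keys that differ | Arguments, at least | Images, at most |
|---|---|---|
| $w$ and $w'$ | $2(1-f)$ | $2(1+f)$ |
| only $w$ | $2\rho_j(1-f)$ | $2\rho_{j+1}(1+f)$ |
| only $w'$ | $2(1-\rho_{j+1})(1-f)$ | $2(1-\rho_{j+1})(1+f)$ |
| neither | $0$ | $0$ |

The third row uses $\rho_j\omega+1-\rho_j=1-\rho_{j+1}$. For $j=W-1$, the table remains valid with $2(1+f)$ as the last entry of the third row, and $\rho_W\le f$.

So the assignment is well defined, and its Lipschitz constant is at most
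$$\frac{\sqrt{1+f}}{1-f}\le1+2f\le s^{-2}.$$
Extend it by Lemma 2.3 to a map $M_j$ on the whole layer space. Let $M(b)$ have component $(\alpha(w_1),0)$ in layer $0$. Let it have component $s^{4(i+1)}M_j(s^{-4i}b_i)$ in layer $i+1$, where $j$ is the stage of layer $i$. This map has both required properties. ∎

On three copies of the space, define
$$\theta(x,y,z)=\theta_0(x)+\delta_{\{y=z\}}(y,z),$$
$$F(x,y,z)=\Big(x-M(2z/s),\ \ y-s\big(2x-M(2z/s)\big),\ \ z\Big).$$
The constraint $y=z$ splits into two-dimensional blocks. So Assumption 1(b) holds with $m=O(d\kappa^3)$.

To check Assumption 1(a), write $\xi=(x,y,z)$, $a=\xi-F(\xi)$ and $b=\xi+F(\xi)$. Then $a=(M(b_z/s),\,sb_x,\,0)$. For differences between two points, this gives $\|\Delta a\|\le s\|\Delta b\|$, and hence $\|\Delta\xi\|\le\|\Delta b\|$. Therefore
$$\langle\Delta F,\Delta\xi\rangle=\tfrac14\big(\|\Delta b\|^2-\|\Delta a\|^2\big)\ge\frac5\kappa\|\Delta\xi\|^2 .$$
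Also $\|\Delta a\|^2\le4\|\Delta z\|^2+(2\|\Delta x\|+2\|\Delta z\|)^2\le12\|\Delta\xi\|^2$. So Assumption 1(a) holds with $L=5$ and $\mu=5/\kappa$.

The solution $\xi^*$ is
$$x^*=\mathrm{Prox}_{\theta_0}(a^*),\qquad y^*=z^*=\tfrac s2h(a^*).\tag{11}$$
Indeed, Proposition 4.3 gives $-F(\xi^*)=(a^*-x^*,z^*,-z^*)\in\partial\theta(\xi^*)$. Since $\|a^*\|^2\le J$, we have $\|\xi^*\|^2\le\frac32J$.

### 4.3 What an algorithm can learn

**Theorem 4.4** (Lower bound). *Let $d\ge3$, $\kappa\ge3$, and let $R$ satisfy (10). There are a fixed operator $F$ and a random function $\theta$, satisfying Assumption 1 with $m=O(d\kappa^3)$, with the following property. Every randomized algorithm that knows $F$ and uses $R$ rounds returns a point $\xi$ with $\|\xi-\xi^*\|\le10^{-3}\|\xi^*\|$ with probability at most $\frac15$.*

*Proof.* Use the instance above. By conditioning on the random seed, we may assume the algorithm is deterministic. Since $\theta$ is an indicator function, step sizes and function values give no extra information. By Proposition 4.1(1), we may assume that in each round the algorithm reads one entry of its choice from each table.

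Call an entry of link $\ell$ *early* if it is read before round $\ell$. Call a layer *bad* if more than $P/10$ of its marked entries are early.

We compare the true experiment with a second one, in which the keys have the same distribution. In the second experiment, early entries receive independent fair bits. Just before round $\ell$, the remaining entries of each layer of link $\ell$ are drawn from their true conditional law, given $w_\ell$, $w_{\ell+1}$ and the early bits. In a bad layer, fair bits are used instead.

By Proposition 4.2, given the keys, any fixed set of entries of a layer that contains at most $P/10$ marked ones is uniformly distributed in the true experiment. Hence every combination of keys and transcript with no bad layer has the same probability in both experiments. We now work in the second experiment.

*Bad layers are unlikely.* By induction, the answers up to round $t$ depend only on $w_1,\dots,w_{t+1}$ and on randomness independent of the keys. The early entries of link $\ell$ are chosen from the answers up to round $\ell-2$. For $\ell\ge2$, their locations are therefore independent of $w_\ell$. Link $1$ has no early entries.

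Condition on these locations. Each table has at most $R$ early entries. Given $r_l(w_\ell)$, the index $k_l(w_\ell)$ takes each value with probability at most $2/N$, since $N\le Q$. So each marked entry is early with probability at most $2R/N=\frac1{20}$. Within a layer these $P$ events are pairwise independent. By Chebyshev's inequality, the layer is bad with probability at most $20/P$. Thus some layer is bad with probability at most $20J/P\le\frac1{10}$.

*The last links are not found.* The output $(x,y,z)$ is independent of $w_{R+2},\dots,w_{2R+3}$. Consider a layer $i$, of stage $j$, in a link $\ell\ge R+2$. There are $J/2$ such layers.

One of $\rho_j$ and $1-\rho_j$ is at least $\frac12$. Two vectors $B_j$ with different values of the corresponding key are more than $\frac12$ apart. So at most one value of that key is compatible with
$$\big\|2s^{-4i-1}z_i-B_j(w_\ell,w_{\ell+1},\sigma)\big\|\le\tfrac14\quad\text{for some }\sigma\in\mathcal C_{w_{\ell+1}}.\tag{12}$$
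Hence (12) holds for one of these layers with probability at most $J/Q^4\le\frac1{10}$.

Event (12) is determined by the keys and the transcript. So in the true experiment, with probability at least $\frac45$, it fails for all $J/2$ layers. Since $J\le\kappa/20$, we have $s^{4i}\ge\frac1{16}$. By (11), each of these layers then has $\|z_i-z_i^*\|\ge s/128\ge\frac1{200}$. Therefore
$$\|\xi-\xi^*\|^2\ge\frac J{2\cdot200^2}\ge\frac{\|\xi^*\|^2}{3\cdot200^2}>10^{-6}\|\xi^*\|^2 .\qquad∎$$

## 5 A Discussion about Monotone and Linearly Constrained Problems

We now drop strong monotonicity. As in [20], accuracy is measured by the residual
$$e(x)=x-\mathrm{Prox}_{\theta/L}\big(x-F(x)/L\big).$$

**Theorem 5.1** (Monotone operators). *Let $F$ be monotone and $L$-Lipschitz, let Assumption 1(b) hold, and let $x^*$ be a solution. Let $\varepsilon\in(0,\frac12]$. Up to factors polynomial in $d$ and $\log(m/\varepsilon)$, a point with*
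$$\|e(x)\|\le\varepsilon\|x^0-x^*\|$$
*can be found with $\varepsilon^{-(1-2/d)}$ rounds and $\varepsilon^{-1}$ evaluations of $F$. For $d\ge3$ and small $\varepsilon$, every algorithm that succeeds with probability at least $\frac12$ on all such problems needs $\Omega\big((\varepsilon\log(1/\varepsilon))^{-(1-2/d)}\big)$ rounds, already for $m=O(d\varepsilon^{-3})$.*

*Proof.* Let $\mu=\varepsilon L/2$, and let $x_\mu$ solve the problem with operator $F+\mu(\cdot-x^0)$. Firm nonexpansiveness of the resolvent gives $\|x_\mu-x^0\|\le\|x^*-x^0\|$. Since $\mu(x^0-x_\mu)\in(F+\partial\theta)(x_\mu)$, we get $\|e(x_\mu)\|\le\frac\varepsilon2\|x^0-x^*\|$. The map $e$ is $3$-Lipschitz. So it suffices to apply Theorem 3.6 with condition number $1+2/\varepsilon$ and accuracy $\varepsilon/6$.

Conversely, $(F+\partial\theta)(x-e(x))$ contains a vector of norm at most $2L\|e(x)\|$. Under Assumption 1 this gives $\|x-x^*\|\le3\kappa\|e(x)\|$. Apply Theorem 4.4 with $\kappa=1/(3000\varepsilon)$ and $x^0=0$. ∎

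Consider the multi-block program
$$\min\ \sum_i\theta_i(x_i)\qquad\text{subject to}\qquad Bx=c ,$$
and assume its Lagrangian has a saddle point. The saddle points solve an MGVI with $F(x,\lambda)=(-B^T\lambda,\,Bx-c)$ and $L=\|B\|$. The multipliers are scalar blocks whose convex term is zero, so the upper bound of Theorem 5.1 applies. The numbers of blocks and constraints enter only through logarithms. The number of rounds is polylogarithmic for $d=2$, about $\varepsilon^{-1/3}$ for $d=3$, and about $\varepsilon^{-1/2}$ for $d=4$. For comparison, anchored methods for general monotone problems, such as [5], use about $\varepsilon^{-1}$ proximity steps.

Three limitations should be noted.

- The results concern oracle complexity. Algorithm 1 needs integrals over convex bodies in $\mathbb R^{d+1}$, and its constants are large.
- The algorithm uses the values $\theta_i(p_i)$ as well as the proximal points.
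- The operator in the lower bound is nonlinear. We do not know whether the exponent can be lowered for affine $F$.

## 6 Conclusion

For multi-block monotone generalized variational inequalities with blocks of dimension at most $d\ge2$, the optimal number of parallel proximity steps is $\kappa^{1-2/d}$ up to logarithmic factors. It can be attained together with a nearly optimal number of operator evaluations. For every fixed block dimension, methods that take a proximity step at each operator evaluation therefore use polynomially more such steps than necessary in the worst case. The exact logarithmic factors and the affine case remain open.
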